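# Out-of-sample level of the Value-at-Risk portfolio with estimated mean and covariance matrix. An exact distribution-free bound

Claude

*Autonomous unpublished manuscript*

**Summary:** The Chebyshev version of the Value-at-Risk portfolio problem announces an income that is missed with probability at most $\varepsilon$ when the first two moments of the returns are known. We ask how often it is missed when these moments are estimated from $N$ observations and the portfolio is optimized on the same data. For $n$ assets, convex constraints and exchangeable returns, we prove the bound $(\lceil\varepsilon N\rceil+4(n-1))/(N+1)$, without any moment assumption. It is attained when $\varepsilon N$ is an integer and $N$ is large. The factor 4 becomes 2 when $\ln N\ll n\ll N$, and we find the exact limit when $n$ is proportional to $N$. A high-probability version covers adaptively chosen estimation intervals. The bounds fail without convexity.

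*AMS subject classification:* Primary: 90C15, 60E15; Secondary: 62G15, 91G10

*Key words and phrases:* Value-at-Risk, Chebyshev inequality, exchangeability, adaptive estimation, portfolio management

## 1 Introduction

Let $r_t\in\mathbb R^n$, $t=1,\dots,N+1$, be the returns of $n$ risky assets, of which the first $N$ are observed. Put $d=n+1$ and $z_t=(1,r_t^\top)^\top$. A portfolio $x=(x_0,\bar x)\in\mathbb R^d$ consists of the final value $x_0$ of the risk-free position and the risky holdings $\bar x$, so its income at date $t$ is $z_t^\top x$. For a set $I$ of past dates, let

$$\hat\rho_I=\frac1{|I|}\sum_{t\in I}r_t,\qquad \hat Q_I=\frac1{|I|}\sum_{t\in I}(r_t-\hat\rho_I)(r_t-\hat\rho_I)^\top .$$

We fix $0<\varepsilon<\frac12$, set $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$, and study the problem

$$(\mathcal V_I)\quad\begin{cases}\max\ F_I(x)=x_0+\hat\rho_I^\top\bar x-\kappa\sqrt{\bar x^\top\hat Q_I\bar x},\\ x\in X\subset\mathbb R^d .\end{cases}\tag{1.1}$$

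The set $X$ is nonrandom, nonempty, compact and, unless stated otherwise, convex. We write $\hat\gamma_I$ for the optimal value and $\hat x_I$ for any measurable choice of optimal solution.

With the true moments in (1.1), the one-sided Chebyshev inequality shows that the next income falls below the optimal value with probability at most $\varepsilon$ (see [EOO03]). This is the reason for the choice of $\kappa$. Guigues [Gui08] estimates the moments on an adaptively selected interval and bounds the resulting loss in the objective. We ask whether the guarantee itself survives: *how often does the income of $\hat x_I$ fall below the announced value $\hat\gamma_I$?*

Several existing approaches come close to this question. For a fixed scalar variable, Chebyshev inequalities with estimated moments are due to Saw, Yang and Mo [SYM84], with one-sided versions in [TB19, PO23]. They do not apply to a portfolio fitted to the sample. The multivariate inequality of [SVG17] does apply, but it gives a bound of about $n\varepsilon$. Confidence regions for the moments [CE06, DY10] require information on the support. The Vapnik–Chervonenkis inequality needs no such information, but leaves an excess over $\varepsilon$ of order $\sqrt{\varepsilon n\ln N/N}$. An excess of order $n/N$ is known for scenario programs [CC05, RPM23, Cal26]. There the decision can be recovered from a small subsample, whereas in (1.1) every observation can affect it.

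We show that the excess for (1.1) is nevertheless of order $n/N$, and we find the exact constants. To our knowledge, no distribution-free bound of this order was available. It cannot follow from a bound that is uniform over portfolios, because it is false for nonconvex $X$.

Section 2 reduces the question to a counting problem, which Section 3 solves. Section 4 treats independent returns and adaptive intervals, and Section 5 returns to the model of [Gui08]. All proofs are collected in the appendix.

## 2 How to measure the reliability of the approximate problem

### 2.1 Definition of the shortfall probability

A *shortfall* is the event $z_{N+1}^\top\hat x_I<\hat\gamma_I$. Until Section 4 we take $I=\{1,\dots,N\}$ and define

$$\pi(n,N,\varepsilon)=\sup\ \mathbb P\big(z_{N+1}^\top\hat x_I<\hat\gamma_I\big).$$

The supremum is over all convex compact sets $X$, all choices of optimal solution, and all exchangeable laws of $(r_1,\dots,r_{N+1})$. These include all i.i.d. sequences. The returns need not be integrable, and $\hat Q_I$ may be singular.

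### 2.2 Reduction to a counting problem

Consider a deterministic list of $N+1$ returns. We call $j$ a *shortfall date* if some optimal solution computed from the other $N$ dates earns less than its announced value at date $j$. The first part of the next proposition is the symmetry argument of [SYM84]. The second is the swapping argument of [BCRT23].

**Proposition 2.1** *Suppose that no list has more than $m$ shortfall dates. For exchangeable returns, the shortfall probability is at most $m/(N+1)$. For independent returns with laws $P_t$, it is at most*

$$\frac m{N+1}+\frac2{N+1}\sum_{t=1}^N d_{TV}(P_t,P_{N+1}).\tag{2.1}$$

The upper bounds of the next section are proved by bounding $m$. Through (2.1), they therefore extend to laws that vary slowly in total variation.

## 3 The worst-case shortfall probability

### 3.1 A fixed number of assets

**Theorem 3.1** *If $N\ge\max(20,1/\varepsilon)$, then for every $n\geq1$,*

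$$\pi(n,N,\varepsilon)\le\frac{\lceil\varepsilon N\rceil+4(n-1)}{N+1}.\tag{3.1}$$

*Conversely, for every $n$ and $\varepsilon$, and all sufficiently large $N$,*

$$\pi(n,N,\varepsilon)\ge\frac{\lfloor\varepsilon N\rfloor+4(n-1)}{N+1}.\tag{3.2}$$

*The lower bound holds already for the simplex $X=\{x: x_0=0,\ \bar x\ge0,\ \sum_i\bar x_i=1\}$.*

Thus each additional asset costs exactly four shortfall dates in the worst case.

### 3.2 Many assets

The example behind (3.2) needs $N$ to be at least exponential in $n$. For larger $n$ the answer changes. Let $q_\varepsilon(\alpha)=1$ for $\alpha>1-\varepsilon$, and

$$q_\varepsilon(\alpha)=\alpha+\frac\varepsilon2+\sqrt{\frac{\varepsilon^2}4+\varepsilon\alpha-\frac{\varepsilon\alpha^2}{1-\varepsilon}},\qquad 0\le\alpha\le1-\varepsilon .$$

**Theorem 3.2** *There is a constant $C_\varepsilon$ such that, for all $n\ge1$ and $N\ge2$,*

$$-\frac{C_\varepsilon}N\le\pi(n,N,\varepsilon)-q_\varepsilon\Big(\frac nN\Big)\le C_\varepsilon\frac{n^{2/3}(\ln N)^{1/3}}N .\tag{3.3}$$

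In particular, $\pi\to q_\varepsilon(\alpha)$ when $N\to\infty$ and $n/N\to\alpha$. Since $q_\varepsilon(\alpha)=\varepsilon+2\alpha+O_\varepsilon(\alpha^2)$, we also get

$$\pi(n,N,\varepsilon)=\varepsilon+(2+o(1))\frac nN\qquad\text{when }\ \ln N\ll n\ll N .$$

## 4 Independent returns

### 4.1 Adaptive choice of the interval

Selecting $I$ from the data destroys the symmetry used above, so we need a bound that holds with high probability over the sample. We work in a change point model.

**Assumption 4.1** *There is an unknown, nonrandom, nonempty interval $\mathbb I$ ending at $N$ such that the returns $r_t$, $t\in\mathbb I\cup\{N+1\}$, are i.i.d. with some law $P$ and independent of the earlier returns.*

The earlier returns are arbitrary. The shortfall probability given the observations is

$$V_I=P\{r:\ (1,r^\top)\hat x_I<\hat\gamma_I\}.$$

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let Assumption 4.1 hold, let $0<\delta<1$, and let $I$ be a fixed interval ending at $N$. With probability at least $1-\delta$,*

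$$V_I\le\frac{|I|}{|I\cap\mathbb I|}\left(\varepsilon+C\sqrt{\frac{\varepsilon\ln(2/\delta)}{|I|}}+C\,\frac{n\ln(2|I|)+\ln(2/\delta)}{|I|}\right).\tag{4.1}$$

*If $\ln(2/\delta)$ is replaced by $\ln(2|I|/\delta)$, the bound holds with probability at least $1-\delta$ for all intervals ending at $N$ simultaneously. It then applies to every data-driven interval $\hat I$.*

The dimension does not appear under the square root. The leading factor equals one unless the interval reaches back beyond the change point.

### 4.2 Lower bounds and the role of convexity

**Proposition 4.3** *Let $I=\{1,\dots,N\}$.*

*(i) If $\varepsilon N\ge2\ln N$ and $n\le N/2$, there are i.i.d. returns and a convex set $X$ such that*
$$\mathbb EV_I\ge\varepsilon+\frac{n-1}{4N}-\frac{\sqrt{2\varepsilon N\ln N}+1}N .$$

*(ii) If $\varepsilon\le0.4$ and $n\le\varepsilon N$ is even, there are i.i.d. returns and a finite set $X$ such that $V_I\ge\varepsilon+\frac18\sqrt{\varepsilon n/N}$ with probability at least $1-128/n$.*

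*(iii) If $n\lceil\varepsilon N\rceil\le N+1$ and $X$ consists of the $n$ single-asset portfolios, there are exchangeable returns with shortfall probability at least $n\lceil\varepsilon N\rceil/(N+1)$.*

By (i), the order $n/N$ is optimal for i.i.d. returns when $n\gg\sqrt{\varepsilon N\ln N}$. By (ii) and (iii), convexity cannot be dropped from any of the three theorems.

## 5 Application in finance

In the model of [Gui08, Section 5], the portfolios that can be reached from a fixed initial position under proportional transaction costs form a polytope. Theorem 3.1 therefore gives a calibration rule. Suppose that $n\ge2$, $N\ge20$, and a true level $\bar\varepsilon<\frac12$ is required. It suffices to solve (1.1) with

$$\varepsilon=\frac{\lfloor\bar\varepsilon(N+1)\rfloor-4(n-1)}N,$$

provided that the numerator is positive. For $n=30$, $N=3000$ and $\bar\varepsilon=0.1$, this gives $\kappa\approx3.91$. Known moments would allow $\kappa=3$, while the bound of [SVG17] requires $\kappa>17$.

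Theorem 4.2 applies to the interval selected by the algorithm of [Gui08], however its parameters are tuned. The theoretical part of that paper assumes $\mathbb E\|r_t\|_\infty^4\le\sigma^4$ and truncates the returns at the level $K_0$ given by $K_0^4=\sigma^4|I|/(\ln n(n+1)+\lambda\ln|I|)$. Our bounds apply to the truncated returns. By Markov's inequality, passing to the actual next return adds at most $(\ln n(n+1)+\lambda\ln|I|)/|I|$ to the shortfall probability.

## 6 Concluding remarks

Over a convex set, the Chebyshev guarantee survives both estimation and optimization at a cost of less than $4n/N$. This holds even when the moments being estimated do not exist.

The constants 4 and 2 are exact for exchangeable returns, but we have not determined the best constant for i.i.d. returns. The constant in Theorem 4.2 is large and has not been optimized, and we do not know whether the logarithm multiplying $n$ in (4.1) is necessary.

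## A Appendix

**Proof of Proposition 2.1:** Let $E_j$ be the event that $j$ is a shortfall date. Then $\sum_j\mathbb P(E_j)\le m$, and a shortfall implies $E_{N+1}$. Swapping dates $j$ and $N+1$ turns $E_j$ into $E_{N+1}$. The swap preserves an exchangeable law, and it changes a product law by at most $2d_{TV}(P_j,P_{N+1})$ in total variation. Averaging over $j$ gives both claims. □

We now fix notation for a list of returns indexed by a finite set $T$. In $\mathbb R^T$ we use the Euclidean norm, the canonical basis $(e_t)$ and the all-ones vector $\mathbf 1$, and we write $\Sigma w=\langle w,\mathbf 1\rangle$. Put

$$k=\varepsilon N,\qquad Y(x)=(z_t^\top x)_{t\in T},\qquad \mathcal H=\{Y(x):x\in\mathbb R^d\},\qquad\Gamma(w)=\max_{x\in X}\langle w,Y(x)\rangle .$$

Let $H$ be the orthogonal projector onto $\mathcal H$, and let $h_t=\|He_t\|^2$ be the usual regression leverages. Since $\mathbf 1\in\mathcal H$, we have $1/|T|\le h_t\le1$. Also $\sum_th_t\le d$. The function $\Gamma$ is convex and positively homogeneous, and $\Gamma(Hw)=\Gamma(w)$.

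A solution of $(\mathcal V_I)$ is *degenerate* if its income is constant on $I$. In that case the income equals $\hat\gamma_I$ on $I$.

**Lemma A.1** *Let $I\subset T$ with $|I|=N$, and let $\hat x$ solve $(\mathcal V_I)$ with value $\gamma$. There is a vector $p$ supported on $I$ such that $\Sigma p=k$, $\|p\|^2\le k$ and $\Gamma(p)=k\gamma$.*

*If $\hat x$ is nondegenerate, then $\|p\|^2=k$, and there is $v\in\mathcal H$ equal to $p$ on $I$ such that*

$$Y_t(\hat x)<\gamma\iff v_t>1,\qquad\qquad\Gamma(w)\le\gamma\,\Sigma w\ \Longrightarrow\ \langle w,v-\mathbf 1\rangle\ge0.\tag{A.1}$$

**Proof:** Let $B$ be the set of vectors $p$ supported on $I$ with $\Sigma p=k$ and $\|p\|^2\le k$. These are the vectors $\varepsilon\mathbf 1_I+u$, where $u$ is supported on $I$, $\Sigma u=0$ and $\|u\|^2\le N\varepsilon(1-\varepsilon)$. The Cauchy–Schwarz inequality gives the standard representation

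$$kF_I(x)=\min_{p\in B}\langle p,Y(x)\rangle.\tag{A.2}$$

If the empirical standard deviation $s$ of $Y(x)$ on $I$ is positive, the minimizer is unique and has squared norm $k$. On $I$ it equals

$$v=\mathbf 1-\frac{\sqrt{\varepsilon(1-\varepsilon)}}s\big(Y(x)-F_I(x)\mathbf 1\big).\tag{A.3}$$

Since $X$ is convex, the minimax theorem provides $p\in B$ with $\Gamma(p)=k\gamma$. This $p$ attains the minimum in (A.2) for $x=\hat x$. Both parts of (A.1) now follow from (A.3). □

We compare leave-out solutions with vectors computed from the whole list. For $b>0$ and $\varrho\ge b^2/|T|$, let $w(b,\varrho)$ be the minimizer of smallest norm of $\Gamma$ on $\{w:\Sigma w=b,\ \|w\|^2\le\varrho\}$.

**Lemma A.2** *Let $w=w(b,\varrho)$. Then:*

*(i) $w\in\mathcal H$;*

*(ii) if $\Sigma p=b$ and $\Gamma(p)<\Gamma(w)$, then $\|w\|^2=\varrho$ and $\langle w,p\rangle\ge\varrho$;*

*(iii) $\|w(b,\varrho')-w\|^2\le\varrho'-\varrho$ for $\varrho'\ge\varrho$.*

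**Proof:** The projector $H$ preserves $\Gamma$ and $\Sigma$ and does not increase norms, which gives (i).

In (ii), if $\|w\|^2<\varrho$, a small step towards $p$ would be feasible and would decrease $\Gamma$. Hence $\|w\|^2=\varrho$. Moreover, $w$ is the point of smallest norm in the convex set $\{w':\Sigma w'=b,\ \Gamma(w')\le\Gamma(w)\}$, so $\langle w,p-w\rangle\ge0$.

In (iii), if the two vectors have the same value of $\Gamma$, they coincide. Otherwise apply (ii) to $p=w(b,\varrho')$ and expand the square. □

In the next four proofs, $M=N+1$ and $T=\{1,\dots,M\}$.

**Proof of (3.1):** If $\dim\mathcal H=1$, all returns are equal and there is no shortfall date. Assume $\dim\mathcal H\ge2$. Put $K=k+1\ge2$, $L=M-K\ge10$ and $\tilde w=w(K,K)$.

Choose $w\in\mathcal H$ with $\Sigma w=\|w\|^2=K$ such that $\tilde w$ lies on the segment from $(K/M)\mathbf 1$ to $w$. Thus $w=\tilde w$ whenever $\|\tilde w\|^2=K$. The vector $u=\mathbf 1-w$ is orthogonal to $w$, and $\|u\|^2=L$. Let $\Pi$ be the orthogonal projector onto $\mathcal H\cap\{u,w\}^\perp$, and let $c_j=\|\Pi e_j\|$. Then

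$$h_j=\frac{w_j^2}K+\frac{u_j^2}L+c_j^2,\qquad\sum_jc_j^2\le n-1 .$$

We claim that every shortfall date satisfies

$$w_j^2+4c_j^2>1.\tag{A.4}$$

Summing (A.4) shows that there are fewer than $K+4(n-1)$ such dates, hence at most $\lceil k\rceil+4(n-1)$. Proposition 2.1 then gives (3.1).

Suppose that (A.4) fails at a shortfall date $j$. Write $\tau=1-w_j$, $c=c_j$ and $\nu=1-h_j$. Then

$$0\le\tau\le2,\qquad c^2\le\frac\tau2-\frac{\tau^2}4\le\frac14.\tag{A.5}$$

Consequently $h_j\le\frac{(1-\tau)^2}2+\frac{\tau^2}{10}+\frac\tau2-\frac{\tau^2}4$. This convex function of $\tau$ is at most $0.9$ at both endpoints, so $\nu\ge0.1$. The solution that falls short at $j$ is therefore nondegenerate, since otherwise $e_j\in\mathcal H$ and $\nu=0$.

Apply Lemma A.1 with $I=T\setminus\{j\}$. We have $v=p+(1+\beta)e_j$ for some $\beta>0$. Set

$$\Delta=p+e_j-w,\qquad R=\tfrac12\|\Delta\|^2 .$$

Both $p+e_j$ and $w$ have sum $K$ and squared norm $K$. Hence

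$$\langle\Delta,w\rangle=-R,\qquad\langle\Delta,u\rangle=R,\qquad\Delta_j=\tau,\qquad\Delta+\beta e_j=v-w\in\mathcal H.\tag{A.6}$$

*Step 1: we show that $R\le\max\{\tau,\beta(1-\tau)\}$.*

If $\Gamma(\tilde w)>K\gamma$, apply Lemma A.2(ii) to $(K/k)p$. It gives $w=\tilde w$ and $\langle w,p\rangle\ge k$. Thus $R=K-\langle w,p\rangle-w_j\le\tau$.

Otherwise (A.1) gives $\langle\tilde w,v-\mathbf 1\rangle\ge0$. Hence at least one of

$$\langle w,v-\mathbf 1\rangle=\beta(1-\tau)-R,\qquad\langle\mathbf 1,v-\mathbf 1\rangle=\beta-L$$

is nonnegative. But

$$\beta^2\nu=\operatorname{dist}(p+e_j,\mathcal H)^2\le\|p+e_j-(K/M)\mathbf 1\|^2=KL/M<L,$$

so $\beta^2<10L\le L^2$. The second quantity is therefore negative, and $R\le\beta(1-\tau)$.

*Step 2: we derive a contradiction.* By (A.6), we have the orthogonal decomposition

$$\Delta=-\frac RKw+\frac RLu+\Pi\Delta-\beta(e_j-He_j).$$

Taking norms gives $\|\Pi\Delta\|^2\le2R-R^2/K-R^2/L$. Taking the $j$-th coordinate gives

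$$\tau+\beta\nu+\frac{R(1-\tau)}K-\frac{R\tau}L=(\Pi\Delta)_j\le c\,\|\Pi\Delta\|\le c^2+\tfrac14\|\Pi\Delta\|^2 .$$

Therefore

$$c^2\ge\tau+\beta\nu-\frac R2-\frac RK\Big(\tau-1-\frac R4\Big)-\frac RL\Big(\tau-\frac R4\Big).\tag{A.7}$$

Suppose first that $R\le\tau$. Then $R(\tau-R/4)\le3\tau^2/4$ and $R(\tau-1-R/4)\le(\tau-1)_+^2\le\tau^2/4$. Since $\beta\nu>0$, (A.7) yields

$$c^2>\frac\tau2-\frac{\tau^2}8-\frac{3\tau^2}{40}\ge\frac\tau2-\frac{\tau^2}4,$$

contrary to (A.5).

Suppose next that $\tau<R\le\beta(1-\tau)$. Then $\tau<1$, $\beta\ge R$, and $\nu+(1-\tau)/K\ge1-\tau^2/L-c^2\ge0.65$. Dropping the nonnegative terms in $R^2$ from (A.7), we obtain

$$c^2\ge\tau+R\,(0.65-0.5-0.1)>\tau,$$

again contrary to (A.5). This proves (A.4). □

For both lower bounds in Section 3, we construct a list with $m$ shortfall dates at each of which the leave-one-out solution is unique. Shuffling the list uniformly then gives $\pi\ge m/M$.

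**Proof of (3.2):** Fix $n$ and $\varepsilon$, let $N\to\infty$, and put $m=\lfloor k\rfloor+4(n-1)$. Split $T$ into groups $G_0,\dots,G_n$ of sizes

$$s_g=(16n)^g\quad(1\le g<n),\qquad s_n=m-\sum_{g=1}^{n-1}s_g,\qquad s_0=M-m .$$

Let $\theta=2-\frac1{8n}$. For $1\le i\le n$, put $\sigma_i=s_n-1_{\{i=n\}}$ and let $v^i$ be the vector equal to

- $1-\theta/s_g$ on $G_g$, for $1\le g<n$ and $g\ne i$;
- $1+1/N$ on $G_i$, if $i<n$;
- $1+y_i/\sigma_i$ on $G_n$, and $\zeta_i$ on $G_0$.

Let $p^i$ be $v^i$ with any one coordinate in $G_i$ replaced by zero. We choose $y_i$ and $\zeta_i$ so that $\Sigma p^i=\|p^i\|^2=k$. These equations have the form

$$y_i+s_0\zeta_i=B_i,\qquad2y_i+y_i^2/\sigma_i+s_0\zeta_i^2=B_i',$$

where $B_i$ and $B_i'$ stay bounded, while $s_0$ and $\sigma_i$ are of order $N$. For large $N$ they have a solution with $y_i=B_i'/2+o(1)$ and $\zeta_i=O(1/N)$. Moreover,

$$B_n'=k-m+1+\sum_{g=1}^{n-1}\Big(2\theta-\frac{\theta^2}{s_g}\Big)\ge1-\frac{n-1}{2n}>\frac12 .$$

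Hence, for every $i$, the value $a_i$ of $v^i$ on $G_i$ satisfies $a_i>1$ and $a_i\to1$. For $1\le j<i\le n$,

$$2\big(\langle v^i,p^j\rangle-k\big)=a_i^2-\|v^i-p^j\|^2\ \longrightarrow\ \frac{\theta(2-\theta)}{s_j}-1_{\{i<n\}}\frac{\theta^2}{s_i}>0 .$$

So $\langle v^i,p^j\rangle>k$ whenever $j<i$ and $N$ is large.

Give asset $i$ the return series $Y^i=\gamma_i\mathbf 1+\lambda_i(\mathbf 1-v^i)$, with $\lambda_i>0$. We choose $\gamma_1,\lambda_1,\gamma_2,\lambda_2,\dots$ successively, as in Afriat's construction of utility functions [Afr67]. First take $\gamma_i$ so large that $\langle p^i,Y^j\rangle<k\gamma_i$ for all $j<i$. Then take $\lambda_i$ so large that $\langle p^j,Y^i\rangle<k\gamma_j$ for all $j<i$, which is possible because $\langle v^i,p^j\rangle>k$.

Now delete a date of $G_j$, where $j\geq1$. By (A.2), asset $j$ has objective value $\gamma_j$. Testing (A.2) with $p^j$ shows that every other point of the simplex has a smaller value. At the deleted date, asset $j$ earns $\gamma_j+\lambda_j(1-a_j)<\gamma_j$. Thus all $m$ dates outside $G_0$ are shortfall dates. □

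**Proof of Theorem 3.2, upper bound:** By enlarging $C_\varepsilon$, we may assume in both parts of the proof that $N$ is large in terms of $\varepsilon$. The function

$$\psi(q)=(1-\varepsilon)q-\sqrt{\varepsilon(1-\varepsilon)q(1-q)}$$

is convex on $[0,1]$, with $\psi(\varepsilon)=0$, $\psi'(\varepsilon)=\frac12$ and $\psi(1)=1-\varepsilon$. Solving a quadratic equation shows that the inverse of its restriction to $[\varepsilon,1]$ is $q_\varepsilon$. So $q_\varepsilon$ is nondecreasing and 2-Lipschitz. For $0\le m\le M$, define

$$A(m)=m\Big(1-\frac kM\Big)-\sqrt{m\Big(1-\frac mM\Big)\Big(k-1-\frac{k^2}M\Big)} .$$

Since $k-1-k^2/M=M\varepsilon(1-\varepsilon)+O(1)$, we have, uniformly in $m$,

$$A(m)=M\psi(m/M)+O_\varepsilon(1).\tag{A.8}$$

Let $w^s=w(k,k-1+s)$ for $0\le s\le1$. We first show that, at a shortfall date $j$,

$$w^s_j\ge1-s\qquad\text{whenever }h_j\le s\le1.\tag{A.9}$$

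Apply Lemma A.1 with $I=T\setminus\{j\}$. In the degenerate case, $Y(\hat x)-\gamma\mathbf 1$ is a negative multiple of $e_j$, so $h_j=s=1$. Then $\langle w^1,Y(\hat x)\rangle\le\Gamma(w^1)\le\Gamma(p)=k\gamma$ gives $w^1_j\ge0$.

In the nondegenerate case, $v=p+ae_j$ with $a>1$, and $\|Hp\|^2=k-a^2(1-h_j)\le k-1+s$. Hence $\Gamma(w^s)\le\Gamma(Hp)=k\gamma$, and (A.1) gives $\langle w^s,v\rangle\ge k$. It follows that $\|v-w^s\|^2\le a^2-1+s$. As $v-w^s\in\mathcal H$,

$$w_j^s\ge a-\sqrt s\,\sqrt{a^2-1+s}\ge1-s .$$

The last step is the Cauchy–Schwarz inequality for $(\sqrt s,\sqrt{1-s})$ and $(\sqrt{a^2-1+s},\sqrt{1-s})$. This proves (A.9).

If $d\le\ln M$, the upper bound follows from (3.1). Otherwise let $\eta=(\ln M/d)^{1/3}<1$. Let $J$ be the set of shortfall dates and $m=|J|$. For $j\in J$, round $h_j$ up to the nearest number $s_j$ of the form $(1+\eta)^{-i}$, with $i\ge0$ an integer. Then $\sum_Js_j\le(1+\eta)d$, and the $s_j$ take at most $3\ln M/\eta$ values. Let $m_s$ be the number of $j\in J$ with $s_j=s$. By Lemma A.2(iii) and the Cauchy–Schwarz inequality,

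$$\sum_{j\in J}\big(w_j^{s_j}-w_j^0\big)\le\sum_s\sqrt{m_ss}\le\sqrt{6d\ln M/\eta}.$$

Together with (A.9), this gives

$$m-\sum_{j\in J}w_j^0\le d+4d^{2/3}(\ln M)^{1/3}.$$

The left side is at least $A(m)$. To see this, apply the Cauchy–Schwarz inequality to $\mathbf 1_J-(m/M)\mathbf 1$ and $w^0-(k/M)\mathbf 1$. The upper bound now follows from (A.8), the Lipschitz property of $q_\varepsilon$ and Proposition 2.1. □

**Proof of Theorem 3.2, lower bound:** Put $m=\lfloor Mq_\varepsilon(n/N)\rfloor-C_1$, where $C_1$ is a large integer depending on $\varepsilon$. For large $N$ we have $\psi'(m/M)\ge\frac14$. Convexity and (A.8) then give

$$A(m)\le n+1-C_1/4+O_\varepsilon(1)\le n-2 .$$

Let $n'$ be the smallest positive odd integer exceeding $A(m)$. Then $n'\le n$. Also $n'\le m(1-k/M)$ for large $N$, because $m$ and the square root in $A(m)$ both tend to infinity.

Let $J=\{1,\dots,m\}$. We use only $n'$ assets. Their return series vanish outside $J$, and on $J$ they are the constant 1 and the discrete sines and cosines of frequencies $1,\dots,(n'-1)/2$. Then $h_j=h:=n'/m<1$ for $j\in J$, and $He_j$ vanishes outside $J$.

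For $a\ge1$, let $g=a(1-h)\mathbf 1_J+\zeta\mathbf 1_{T\setminus J}\in\mathcal H$, where $\zeta$ is determined by $\Sigma g=k$. Since $1-h\ge k/M$, we have $\zeta\le k/M<1$. At $a=1$, the choice of $n'$ gives

$$\|g\|^2=\frac{k^2}M+\frac{(m(1-k/M)-n')^2}{m(1-m/M)}<k-1 .$$

By continuity, we can fix $a>1$ with $\|g\|^2+a^2(1-h)=k$.

For $j\in J$, put $v^j=g+aHe_j$ and $p^j=v^j-ae_j$. Then $p^j_j=0$, $\Sigma p^j=\|p^j\|^2=k$ and $Hp^j=g$. Hence $\langle v^i,p^j\rangle=\langle v^i,p^i\rangle=k$ for all $i,j\in J$. Define portfolios $x^i$ in these assets by $Y(x^i)=\mathbf 1-v^i$, and let $X$ be their convex hull.

Delete a date $j\in J$. Since $\langle p^j,Y(x)\rangle=0$ on $X$, (A.2) shows that the optimal value is 0 and that $x^j$ attains it. If $x$ is any optimal solution, the equality case in (A.2) gives $Y(x)=\lambda(\mathbf 1-v^j)$ outside $j$, for some $\lambda\ge0$. All portfolios in $X$ earn $1-\zeta\neq0$ outside $J$, so $\lambda=1$. Since $e_j\notin\mathcal H$, we get $Y(x)=Y(x^j)$, and so $x=x^j$. Its income at date $j$ is $1-a<0$. Therefore $\pi\ge m/M$. □

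We turn to Theorem 4.2. Condition on the returns preceding $\mathbb I$. From now on, $N$ denotes $|I|$, and

$$k=\varepsilon N,\qquad N_1=|I\cap\mathbb I|,\qquad G=\sum_{t\in I}z_tz_t^\top,\qquad\Lambda=d\ln(2N+1)+\ln(8/\delta).$$

We write $G^+$ for the pseudoinverse of $G$, and $E_P$ for the expectation over $z=(1,r^\top)^\top$ with $r\sim P$.

We use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1] together with Sauer's lemma. They provide an event $\mathcal E$ of probability at least $1-\delta/2$ on which $N_1P(A)-N_A\le2\sqrt{N_1P(A)\Lambda}$ for every open half-space $A$. Here $N_A$ counts the dates of $I\cap\mathbb I$ with $r_t\in A$. On $\mathcal E$, therefore,

$$N_1P(A)\le2\,\#\{t\in I:r_t\in A\}+4\Lambda.\tag{A.10}$$

The next lemma takes the place of a moment assumption.

**Lemma A.3** *For each sample in $\mathcal E$, there is a function $\varphi$ of $z$ with values in $[0,1]$ such that*

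$$N_1E_P[1-\varphi]\le80\Lambda,\qquad N_1E_P[\varphi\,zz^\top]\preceq8G .$$

**Proof:** Apply (A.10) to $\{\pm\xi^\top z>\sqrt s\}$ and integrate over $s\in(0,1)$. For every $\xi\in\mathbb R^d$, this gives

$$N_1E_P\min\{(\xi^\top z)^2,1\}\le2\xi^\top G\xi+8\Lambda .$$

Average over $\xi\sim\mathcal N(0,B)$. A standard normal variable $\chi$ satisfies $\mathbb E\min(\chi^2,1)>\frac12$, so for every $B\succeq0$,

$$N_1E_P\min\{z^\top Bz,1\}\le4\operatorname{tr}(BG)+16\Lambda.\tag{A.11}$$

Let $\mathcal R$ be the range of $G$. Taking for $B$ increasing multiples of the projector onto $\mathcal R^\perp$, we find $N_1P(z\notin\mathcal R)\le16\Lambda$.

Write $y=z^\top Bz$ and $U(B)=N_1E_P[1_{\mathcal R}\,y/(1+y)]$. The function $U$ is bounded and continuous. Hence $U(B)-8\operatorname{tr}(BG)$ attains its maximum over the positive semidefinite matrices supported on $\mathcal R$. At a maximizer, set $\varphi=1_{\mathcal R}(1+y)^{-2}$.

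The one-sided derivatives in the directions $\xi\xi^\top$, $\xi\in\mathcal R$, are nonpositive. By Fatou's lemma, this gives $N_1E_P[\varphi\,zz^\top]\preceq8G$. Comparison with $B=0$ gives $8\operatorname{tr}(BG)\le U(B)$, so $U(B)\le32\Lambda$ by (A.11). Finally, $1-\varphi\le2y/(1+y)$ on $\mathcal R$, whence $N_1E_P[1-\varphi]\le16\Lambda+64\Lambda$. □

At most $k$ dates of $I$ have income below $\hat\gamma_I$, by Lemma A.1, and none does if the solution is degenerate. So (A.10) already implies (4.1) on $\mathcal E$ if the solution is degenerate or if $k\le2^{20}\Lambda$. We now assume $k>2^{20}\Lambda$ and put

$$\Lambda_0=\ln\frac4\delta,\quad\ell=\big\lceil\sqrt{k\Lambda_0}\big\rceil,\quad\mu=\ln(2d),\quad\lambda_0=\frac{64\ell}k,\quad k'=k+512\ell+10\mu d .$$

Then $\ell\le k/512$, $\lambda_0\le\frac18$ and $\mu d\le\Lambda$.

As in scenario optimization [CG08], the tail bound will come from counting subsets of an enlarged sample. Consider a list with $|T|=N+i$, where $0\le i\le\ell$. For $S\subset T$ with $|S|=i$, let $G_S=\sum_{t\notin S}z_tz_t^\top$ and $\lambda_j=\lambda_0+\mu z_j^\top G_S^+z_j$. Call $S$ *critical* if

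- (a) some nondegenerate solution of $(\mathcal V_{T\setminus S})$ earns less than its announced value at every date of $S$;
- (b) $\lambda_j\le\frac14$ for all $j\in S$, and $\sum_{j\in S}z_jz_j^\top/\lambda_j\preceq G_S$.

**Lemma A.4** *A list with $|T|=N+i$ has at most $(k')^i/i!$ critical sets.*

**Proof:** The case $i=0$ is trivial. Let $i\ge1$ and $w=w(k,k-i)$. For a critical set $S$, take $p$ and $v$ from Lemma A.1, and put

$$f=v-w\in\mathcal H,\qquad D^2=\sum_{t\notin S}f_t^2,\qquad\bar\lambda=\sum_S\lambda_j,\qquad E=\sum_S(1-w_j^2).$$

We claim that $E\le4\bar\lambda$, and we may assume $E>0$. Condition (b) gives $\sum_Sf_j^2/\lambda_j\le D^2$. Since $v_j>1$ on $S$,

$$E\le E_+:=\sum_S(1-w_j^2)_+\le2\sum_S|f_j|\le2D\sqrt{\bar\lambda}.\tag{A.12}$$

Expanding $D^2$ and using $\|w\|^2\le k-i$, we also have

$$D^2\le2\big(k-\langle p,w\rangle\big)-\sum_S(1+w_j^2).\tag{A.13}$$

If $\Gamma(p)<\Gamma(w)$, Lemma A.2(ii) gives $k-\langle p,w\rangle\le i$. Then $D^2\le E$ by (A.13), and the claim follows from (A.12).

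Otherwise (A.1) gives $k-\langle p,w\rangle\le\sum_Sv_jw_j$. With $W=\sum_S\lambda_jw_j^2$, (A.13) yields

$$D^2+E\le2\sum_Sw_jf_j\le2D\sqrt W .$$

Hence $E\le W$ and $D\le2\sqrt W$. As $E>0$, we have $\sum_S(w_j^2-1)_+\le E_+$. By (A.12),

$$W\le\bar\lambda+\tfrac14E_+\le\bar\lambda+\sqrt{\bar\lambda W}.$$

Thus $W\le4\bar\lambda$, which proves the claim.

By (b), $G_S\preceq\sum_Tz_tz_t^\top\preceq\frac54G_S$, so $\lambda_j\le\lambda_0+\frac54\mu h_j$. Define weights that do not depend on $S$ by

$$\omega_j=\frac{w_j^2+5\mu h_j}{1-4\lambda_0},\qquad j\in T .$$

The claim gives $\sum_S\omega_j\ge i$ for every critical $S$. On the other hand, $\sum_T\omega_j\le(1+8\lambda_0)(k+5\mu d)\le k'$.

If $S$ is critical in $T$ and $j\in S$, then $S\setminus\{j\}$ is critical in $T\setminus\{j\}$. By induction on $i$,

$$i\,\#\{S\text{ critical}\}\le\sum_{j\in T}\omega_j\,\#\{S\text{ critical}:j\in S\}\le k'\,\frac{(k')^{i-1}}{(i-1)!}.\qquad\square$$

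**Proof of Theorem 4.2:** Add $\ell$ independent returns of law $P$ to the sample. By Lemma A.4 and the exchangeability of the $N_1+\ell$ returns of law $P$, the added dates form a critical set with probability at most

$$\frac{(k')^\ell/\ell!}{\binom{N_1+\ell}\ell}\le\Big(\frac{k'}{N_1}\Big)^\ell.\tag{A.14}$$

Put $y=k'e^{\Lambda_0/\ell}$. Call a sample *bad* if it belongs to $\mathcal E$, its solution is nondegenerate, and $N_1V_I\ge y+80\Lambda+64\mu d$.

Fix a bad sample. Let $A$ be the set of $z$ with $z^\top\hat x_I<\hat\gamma_I$ and $\mu z^\top G^+z\le\frac18$. Lemma A.3 gives $N_1E_P[\varphi\,z^\top G^+z]\le8d$. By Markov's inequality,

$$Z:=N_1E_P[\varphi1_A]\ge N_1V_I-80\Lambda-64\mu d\ge y\ge k .$$

The measure $\varphi1_AP$ is at most $P$ and has mass $Z/N_1$. Suppose that the added returns are drawn from its normalization. Then (a) holds, all $\lambda_j\le\frac14$, and all $z_j$ lie in the range of $G$. The matrices $(G^+)^{1/2}z_jz_j^\top(G^+)^{1/2}/\lambda_j$ have norm at most $1/\mu$. The sum of their expectations has norm at most $8\ell/(Z\lambda_0)\le\frac18$.

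We use the matrix Chernoff inequality [Tro12, Theorem 1.1] in the following form. If independent positive semidefinite $d\times d$ matrices have norms at most $1/\mu$, and their expectations sum to a matrix of norm at most $a\le1$, then their sum has norm at least 1 with probability at most $d(ea)^\mu$. Here $d(e/8)^\mu\le de^{-\mu}=\frac12$, so (b) holds with probability at least $\frac12$.

Under the original law, given a bad sample, the added dates are therefore critical with probability at least $\frac12(y/N_1)^\ell$. Comparison with (A.14) shows that bad samples have probability at most $2e^{-\Lambda_0}=\delta/2$.

Since $k'\le3k$ and $e^{\Lambda_0/\ell}\le1+2\sqrt{\Lambda_0/k}$, we conclude that, with probability at least $1-\delta$,

$$N_1V_I\le k+1030\sqrt{k\Lambda_0}+154\Lambda .$$

This proves (4.1). For the simultaneous statement, use confidence parameter $\delta/(|I|(|I|+1))$ for each interval, take a union bound, and enlarge $C$. □

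**Proof of Proposition 4.3:** In all three examples, the return vector is either 0 or equal to $-1$ in a single coordinate $g$ and 0 elsewhere. In the second case we say that asset $g$ loses. A portfolio that earns $-1$ at a fraction $\hat q$ of the dates and 0 at the others has objective value $-\hat q-\kappa\sqrt{\hat q(1-\hat q)}$. This exceeds $-1$ exactly when $\hat q<\varepsilon$.

(i) Let asset $n$ lose with probability $\varepsilon_0=(k-\sqrt{2k\ln N})/N$, and each other asset with probability $1/N$. For a small $\eta>0$, take

$$X=\Big\{x:\ \bar x_n=1,\ \ 0\le\bar x_g\le1\ (g<n),\ \ x_0=\eta\sum_{g<n}\bar x_g\Big\}.$$

By Bernstein's inequality, asset $n$ loses fewer than $k$ times with probability at least $1-1/N$. In that case $\hat\gamma_I>-1+n\eta$, provided that $\eta$ is small enough in terms of $n$, $N$ and $\varepsilon$. Each asset $g<n$ that never lost in the sample receives weight 1. A shortfall then occurs whenever such an asset, or asset $n$, loses next. Hence

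$$\mathbb EV_I\ge\varepsilon_0+\frac{n-1}N\Big(1-\frac1N\Big)^N-\frac1N,$$

and $(1-1/N)^N\ge\frac14$.

(ii) Put $q=\varepsilon+\frac18\sqrt{\varepsilon n/N}<\frac12$, and let each asset lose with probability $2q/n$. Let $X$ consist of the portfolios with $x_0=0$ that hold one unit of exactly $n/2$ assets. Each of them earns $-1$ with probability $q$.

Let $N_g$ count the losses of asset $g$. Some portfolio loses at only $Z=\sum_{i\le n/2}\min(N_{2i-1},N_{2i})$ dates, so $V_I\ge q$ whenever $Z<k$. The variable $N_1-N_2$ has second moment $s=4qN/n\ge4$ and fourth moment at most $s+3s^2\le4s^2$. Hölder's inequality gives $\mathbb E|N_1-N_2|\ge\sqrt s/2$. Thus

$$\mathbb EZ\le qN-\tfrac14\sqrt{qNn}\le k-\tfrac18\sqrt{qNn}.$$

Resampling one date changes $Z$ by at most 1, and changes it with probability at most $4q$. The Efron–Stein inequality gives $\operatorname{Var}Z\le2qN$. By Chebyshev's inequality, $\mathbb P(Z\ge k)\le128/n$.

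(iii) Take a list of $N+1$ dates in which each asset loses exactly $\lceil k\rceil$ times. Deleting a loss of asset $g$ makes it the only asset with objective value above $-1$. It is selected, and it falls short at the deleted date. Shuffling the list uniformly proves the claim. □
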